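# A short proof of the immersion theorem for Kohonen sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alder, Togneri, Lai and Attikiouzel stated that if their abstract Kohonen process, driven by points dense and uniformly distributed in a $k$-manifold, converges to a smooth non-constant map from the $k$-cube to the manifold, then that map is almost surely an immersion. We prove this for every dense sequence, using their ordering axiom, one subsequence and one Taylor expansion. Their definitions make the statement vacuous as printed, but our proof makes no use of that fact and also covers a repaired process which keeps the axiom. The axiom is very restrictive and cannot simply be dropped: for the usual smoothed Kohonen rule, with $k=2$ and summable move sizes, we give an example whose smooth limit is folded with positive probability.

## 0. Introduction

One way to put co-ordinates on data drawn from a $k$-manifold in $\mathbb{R}^n$ is to lay a $k$-dimensional grid over them. Kohonen's algorithm [1] does this by letting each data point in turn pull part of the grid towards itself. The result can serve as a co-ordinate system only if the grid has been neither folded nor crushed. When the grid is idealised as a cube, the natural requirement is that the final map be an *immersion*, that is, have a derivative of rank $k$ everywhere.

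The main theorem of Alder, Togneri, Lai and Attikiouzel [2] asserts this for the smooth non-constant limits of an axiomatic version of the algorithm. In this paper we obtain that theorem, with fewer hypotheses and a stronger conclusion, by a short deterministic argument. One of the axioms compares distances in the cube with distances in $\mathbb{R}^n$. The comparison passes to the limit, where it forces the map to stretch every direction at every point by the same factor. A non-constant map with this property is an immersion.

The scope of the theorem needs some care. Read literally, the hypotheses of [2] are never satisfied. We therefore argue from a consistent consequence of them, which survives the repairs described in Section 2. We also show that the theorem belongs to the axiomatic model: for Kohonen's own rule it can fail in dimension two.

## 1. The ordering problem: overview

Write $\mathbb{I}^k=[0,1]^k$. A *state* is a smooth map $\mathbb{I}^k\to\mathbb{R}^n$, and the data points $a_1,a_2,\ldots$ are called *attractors*. At step $r$ the algorithm finds a *winner* $w_r\in\mathbb{I}^k$, a point at which the current state $f_{r-1}$ comes closest to $a_r$. The images of the points near $w_r$ then move part of the way towards $a_r$, giving the state $f_r$. The size of the move and the size of the neighbourhood both decrease with time.

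For a finite chain of points and uniform data on an interval, Cottrell and Fort [3] gave the first complete proofs of ordering and convergence. Much less is known in higher dimensions; see the survey [4]. In particular, Fort and Pagès [5] showed that a square grid with eight neighbours and constant move size can, with positive probability, leave the set of states with monotone co-ordinates.

The only previous argument we know for the immersion theorem is the one in [2]. It replaces the state and the manifold by affine approximations, derives a trigonometric criterion for an attractor to lengthen a short segment, and compares the measures of the lengthening and shortening regions. From this it infers that collapse has probability zero. It treats one limiting form of the law of motion, and takes for granted that each step preserves rank. We need none of these steps.

The closest relatives of our argument are in the theory of ordinal embedding. A map $f$ is *weakly isotonic* if $|u-p|<|v-p|$ implies $|f(u)-f(p)|\leqslant|f(v)-f(p)|$. Following Shepard [6] and Kleindessner and von Luxburg [7], Arias-Castro [8, Theorem 1] showed that a non-constant weakly isotonic map from a bounded connected open subset of $\mathbb{R}^d$ to $\mathbb{R}^d$ is a similarity. The idea that such comparisons force rigidity belongs to that literature. So do two devices we use, both found in [8]: passing to the limit at once, and turning the inequalities into equalities on spheres. In our setting the target may have higher dimension, and the centre of comparison is not known to be $p$. Smoothness lets us handle both differences directly, without using any of those results.

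## 2. Features of the formal model

A *Kohonen operator*, as defined in [2], is a map $O$ from states to states such that for every state $F$:

(1) $O(F)=\alpha F$ for a smooth function $\alpha$ with $0<|\alpha|\leqslant1$;

(2) for all $u,v\in\mathbb{I}^k$, we have $|O(F)(u)|<|O(F)(v)|$ if and only if $|u-w|\leqslant|v-w|$ for every minimiser $w$ of $|F|$.

A *Kohonen sequence* produces the states

$$f_r=a_r+g(r)\,O(f_{r-1}-a_r),\tag{3}$$

where $g$ is positive and decreases to zero. A further condition is meant to confine the motion to shrinking neighbourhoods of the winners.

Two defects in these definitions concern us. First, (2) fails whenever $u=v$. The explanation which accompanies it in [2] asks only for the 'only if' half. In contrapositive form this says that, for every minimiser $w$ of $|F|$,

$$|u-w|<|v-w|\ \Rightarrow\ |O(F)(u)|\leqslant|O(F)(v)|.\tag{2$'$}$$

We call (2′) the *ordering axiom*.

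Second, the factor $g(r)$ in (3) multiplies the remaining distance to the attractor, when it should multiply the move. By (1) and (3), $|f_r(x)-a_r|\leqslant g(r)|f_{r-1}(x)-a_r|$. Once $g(r)\leqslant\frac12$, the triangle inequality gives

$$|f_r(x)-a_r|\leqslant|f_r(x)-f_{r-1}(x)|.$$

Hence any pointwise limit of the states is the constant $\lim a_r$.

Either defect makes the printed theorem vacuously true, but a proof resting on that would not outlast the obvious corrections. We therefore replace (2) by (2′), allow the operator $O=O_r$ to vary with $r$, and consider alongside (3) the *repaired process*

$$f_r=(1-g(r))f_{r-1}+g(r)\bigl(a_r+O_r(f_{r-1}-a_r)\bigr).\tag{3$'$}$$

For this process we impose the shrinking condition in its intended sense: there are radii $\varepsilon_r\to0$ such that $f_r(x)=f_{r-1}(x)$ whenever $|x-w_r|\geqslant\varepsilon_r$. One proof will cover both processes.

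## 3. The immersion theorem

Call a sequence of maps $f_r:\mathbb{I}^k\to\mathbb{R}^n$ *ordered*, with respect to attractors $a_r$, if there are a bounded sequence $w_r\in\mathbb{R}^k$ and numbers $\varepsilon_r\to0$ such that, for all $u,v\in\mathbb{I}^k$,

$$\varepsilon_r\leqslant|u-w_r|<|v-w_r|\ \Rightarrow\ |f_r(u)-a_r|\leqslant|f_r(v)-a_r|.\tag{4}$$

We write $\partial_e$ for differentiation along a unit vector $e$.

**Proposition 1.** *Let $a_1,a_2,\ldots$ be dense in a $k$-manifold $M\subset\mathbb{R}^n$, $k>0$, and let an ordered sequence $f_r$ converge pointwise to a smooth non-constant map $f:\mathbb{I}^k\to M$. Then $|\partial_ef(p)|$ has the same positive value for all points $p\in\mathbb{I}^k$ and all unit vectors $e$. In particular $f$ is an immersion, and so is locally 1–1.*

**Proof.** Fix an interior point $p$ of the cube and put $\varphi(u)=|f(u)-f(p)|^2$. Since $M$ has no isolated points and the $w_r$ are bounded, there is a subsequence along which $a_r\to f(p)$ and $w_r$ tends to some point $c$. Taking limits in (4) gives

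$$0<|u-c|<|v-c|\ \Rightarrow\ \varphi(u)\leqslant\varphi(v).\tag{5}$$

We claim that, at $p$,

$$|\partial_ef|^2\text{ is independent of }e,\qquad\text{and}\qquad\partial_ef\cdot\partial_e^2f=0\text{ for every }e.\tag{6}$$

If $c\neq p$, take $v=p$ in (5). Then $f(u)=f(p)$ whenever $0<|u-c|<|p-c|$. Thus $f$ is constant on an open set with $p$ in its closure, so $Df(p)=0$ and (6) holds.

If $c=p$, then (5) gives $\varphi(p+se)\leqslant\varphi(p+te')$ for all unit vectors $e,e'$ and small $0<s<t$. Letting $s\to t$ and exchanging $e$ with $e'$, we see that for small $t>0$ the quantity

$$\varphi(p+te)=t^2\,|\partial_ef(p)|^2+t^3\,\partial_ef(p)\cdot\partial_e^2f(p)+o(t^3)$$

is independent of $e$. Both coefficients are therefore independent of $e$. The second changes sign when $e$ is replaced by $-e$, so it is zero, and again (6) holds.

By (6), $L=|\partial_ef|^2$ is a function of position alone on the interior of the cube, and $\partial_eL=2\,\partial_ef\cdot\partial_e^2f=0$ for every $e$. So $L$ is constant there, and by continuity on the whole cube. The constant is positive because $f$ is not constant. ∎

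The theorem of [2] is contained in the first case of the following.

**Corollary.** *Let $a_1,a_2,\ldots$ be dense in a $k$-manifold $M\subset\mathbb{R}^n$, $k>0$. Let the states $f_r$ be produced either by (3), or by (3′) with shrinking neighbourhoods, and let (2′) hold at each step. If the states converge pointwise to a smooth non-constant map $f:\mathbb{I}^k\to M$, then $f$ is an immersion.*

**Proof.** Let $w_r$ be the winner and put $G_r=O_r(f_{r-1}-a_r)$. Under (3) we have $f_r-a_r=g(r)G_r$, so (2′) gives (4) with $\varepsilon_r=0$. Under (3′), any point $x$ with $|x-w_r|\geqslant\varepsilon_r$ has $f_r(x)=f_{r-1}(x)$, and hence $f_r(x)-a_r=G_r(x)$ because $g(r)>0$. Again (2′) gives (4). Now apply Proposition 1. ∎

**Remark.** The conclusion holds for every dense sequence, which is stronger than the 'probability 1' of [2]. We have not used the assumptions made there that the attractors are uniformly distributed and that $f_0$ is an embedding.

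**Remark.** The map $f$ is even globally 1–1. Suppose $f(p)=f(q)$ with $p\neq q$. The derivation of (5) applies to $p$ whether or not it is interior. The cube has a unique point nearest to $c$, so we can choose $v\in\{p,q\}$ different from that point. Then $\varphi(v)=0$, and (5) makes $f$ constant on a non-empty open set, which is impossible for an immersion.

**Remark.** The hypotheses of Proposition 1 can be met in every dimension. Let $M$ be a closed ball in $\mathbb{R}^k$ containing the cube, let the $a_r$ be dense in it, and put

$$f_0(x)=x,\qquad f_r=f_{r-1}+2^{-r}(a_r-f_{r-1}).$$

The states take values in $M$ and converge, since their increments are summable. They have the form $f_r(x)=\lambda_rx+b_r$, where $\lambda_r=\prod_{j\leqslant r}(1-2^{-j})$ has a positive limit. So the limit map is affine and non-constant, and (4) holds with the bounded sequence $w_r=(a_r-b_r)/\lambda_r$. This point is the winner whenever it lies in the cube.

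**Remark.** The proof also shows how strong the ordering axiom is. The limit multiplies the lengths of all curves by one constant, so the part of $M$ which it covers is intrinsically flat. For example, with $k=2$ and attractors dense in a round sphere, no ordered sequence converges to a smooth non-constant map into the sphere.

## 4. A folded limit

It is stated in [2] that Kohonen's rule satisfies the axioms, and the theorem is presented as a result about that rule. One might therefore hope for a proof which does without (2′). The following example rules this out.

Let $h:[0,\infty)\to[0,1]$ be smooth and non-increasing, equal to 1 near zero and to 0 on $[1,\infty)$. Kohonen's rule, smoothed by a collar as suggested in [2], is

$$f_r=f_{r-1}+H_r\,(a_r-f_{r-1}),\qquad H_r(x)=\tfrac12\,g(r)\,h\bigl(|x-w_r|/\varepsilon_r\bigr),\tag{7}$$

where $w_r$ is a winner. This is an instance of (3′) with shrinking neighbourhoods, and the factor $\frac12$ ensures that (1) holds.

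**Proposition 2.** *Let the attractors be independent and uniform on the open disk $M=\{|a|<3\}\subset\mathbb{R}^2$, and let $f_0(s,t)=(s+t,\,t/4)$. For each $h$ as above there are a positive decreasing summable sequence $g(r)$ and radii $\varepsilon_r\downarrow0$ such that (7) always converges to a smooth non-constant map $f:\mathbb{I}^2\to M$, and with probability at least $1/(18\pi)$ this map is neither an immersion nor locally 1–1.*

**Proof.** Take $\varepsilon_r=1/(r+1)$, $g(1)=1$, and $g(r)=\delta2^{-r}$ for $r\geqslant2$, with $0<\delta\leqslant1$ to be chosen. Leibniz's rule gives, for each $m$,

$$\|f_r-f_{r-1}\|_{C^m}\leqslant K_m\,g(r)(r+1)^m\bigl(1+\|f_{r-1}\|_{C^m}\bigr),$$

where $K_m$ depends only on $m$ and $h$. The product $\prod_r\bigl(1+K_mg(r)(r+1)^m\bigr)$ converges, so $\|f_r\|_{C^m}$ is bounded independently of $r$, of $\delta$, and of the attractors and winners. The increments are therefore summable in every $C^m$. Thus the limit $f$ exists and is smooth, and $\|f-f_1\|_{C^1}\leqslant K\delta$ with $K$ depending only on $h$. Fix $\delta$ so small that, on every run,

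$$|\det Df-\det Df_1|<\tfrac18\quad\text{throughout }\mathbb{I}^2.\tag{8}$$

The limit takes values in $M$, because $3-|f_r|\geqslant(1-\frac12g(r))(3-|f_{r-1}|)$ and $\prod_r(1-\frac12g(r))>0$.

One of the corners $(0,0)$ and $(1,1)$ is farther than $\varepsilon_1=\frac12$ from $w_1$. Near that corner $f_1=f_0$, so $\det Df_1=\frac14$ there. By (8), $\det Df$ is positive somewhere on every run, and in particular $f$ is not constant.

With probability $1/(18\pi)$ the first attractor $a_1=(\xi,\eta)$ lies in $[\frac32,2]\times[1,2]$. The point of $f_0(\mathbb{I}^2)$ nearest to it is then $(\xi,\frac14)$, so $w_1=(\xi-1,1)$. By the mean value theorem there is $\tau\in(0,1)$ with $h'(\tau)=-1$. At the point $q=w_1-(\tau/2,0)$ of the square we have

$$\nabla H_1(q)=(1,0),\qquad a_1-f_0(q)=(\tau/2,\ \eta-\tfrac14).$$

Put $\beta=1-H_1(q)\in[\frac12,1]$. Differentiating (7) gives

$$\det Df_1(q)=\det\begin{pmatrix}\beta+\tau/2&\beta\\ \eta-\frac14&\beta/4\end{pmatrix}\leqslant\beta\left(\tfrac38-\tfrac34\right)\leqslant-\tfrac3{16}.$$

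By (8), $\det Df$ takes both signs, and by continuity it does so in the open square. It therefore vanishes somewhere, and $f$ is not an immersion. Finally, a continuous locally 1–1 map from a connected open subset of $\mathbb{R}^2$ to $\mathbb{R}^2$ has the same local degree at every point. At a regular point that degree is the sign of the Jacobian, so $f$ is not locally 1–1 either. ∎

**Remark.** The attractors here are almost surely dense, so the Corollary shows that (7) does not in general satisfy the ordering axiom. The example also shows that a single step satisfying (1) need not preserve rank. It is in the spirit of the loss of order found for finite grids in [5], with the difference that the fold persists in a smooth limit.

## 5. Summary and conclusions

We have proved the immersion theorem of [2] by passing its ordering axiom to the limit and reading off two Taylor coefficients. The argument uses no probability and no estimate of individual moves. It covers the printed statement, which is vacuous, and the repaired process which retains the axiom. Under that axiom, a smooth non-constant limit in the manifold is an embedding which scales all lengths equally.

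Kohonen's own rule need not obey the axiom, and in dimension two it can converge to a smooth folded map. Our example uses summable move sizes. Whether a sufficiently slow schedule excludes such limits is a separate question, which we have not settled.
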